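# Hypothesis Testing Interpretations and the Power of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

For standard differential privacy, an adversary who picks each mechanism after seeing the earlier outputs does no better, in the worst case, than one who picks them all in advance. The same holds for every privacy definition with a hypothesis testing interpretation, that is, for every definition given by a 2-generated divergence.

We prove the converse for definitions that imply a finite Rényi bound at every order. If such a definition is not 2-generated, then for all large $n$ adaptivity increases the optimal $\delta$ of an $n$-fold composition, at some $\varepsilon$, by a factor bounded away from one. The assumption cannot be weakened to any finite order. A bound of order $\omega$ gives instead a converse up to an error $O(1/\omega)$ in $\varepsilon$, and this rate is optimal. We apply these results to Rényi and concentrated differential privacy and to channel discrimination.

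## 1 Introduction

Differential privacy [10] is used mostly through composition: a large analysis is assembled from small private steps. The steps may be fixed beforehand, as in a dashboard, or chosen in response to earlier answers, as in an interactive interface. Whether the second setting costs more privacy than the first depends on the privacy definition.

For $(\varepsilon,\delta)$-differential privacy it does not. The hypothesis testing interpretation [14, 19] provides one private mechanism from which all others can be simulated, and repeating it is optimal even against adaptive competitors [14]. This argument extends to $f$-differential privacy [9] and to any class containing a dominating pair [20]. In contrast, Dong, Durfee and Rogers [8] found that adaptivity does help for bounded range mechanisms. Their proof uses the explicit two-outcome worst cases of that class.

Balle, Barthe, Gaboardi, Hsu and Sato [2] identified the definitions that have a hypothesis testing interpretation. They introduced the *$k$-cut* of a divergence, which is the part visible to decision rules with $k$ outcomes, and called a divergence *$k$-generated* if it equals its $k$-cut. Differential privacy is 2-generated, while the Rényi divergence is not $k$-generated for any finite $k$. Their notion lets us ask a question about all privacy definitions at once:

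> *Are the 2-generated definitions the only ones for which adaptivity is useless?*

The difficulty is that the non-adaptive adversary is strong. It may use $n$ different mechanisms and tune all of them to the target $\varepsilon$, so we must defeat every such tuple without knowing what the class looks like.

The closest general results concern privacy filters. Regehr et al. [17] show, under a non-degeneracy condition, that the natural filter is valid for all budgets exactly when the compositions of the allowed queries are totally ordered; see also Tran et al. [18]. There, an adaptive choice is compared with fixed choices made *after the same prefix*. This does not decide our question: in Section 6 we give two incomparable mechanisms for which the best non-adaptive composition matches the best adaptive one, for every $n$ and $\varepsilon$.

The question also arises in the design of experiments [4] and in classical channel discrimination. There it is known that feedback does not improve error exponents [13], and that it helps in particular examples [12]. We know of no earlier characterization of when it helps.

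This paper makes the following contributions.

1. We show that the $k$-cut is exactly what binary tests can detect given side information with $k-1$ values.
2. For definitions implying a finite Rényi bound at every order, we prove a dichotomy. Either the definition is 2-generated and adaptivity never helps, or adaptivity gains a constant factor in $\delta$ for all large $n$.
3. Under a bound of one order $\omega$, we show that the absence of a gap forces a single mechanism to be optimal up to $2\log\frac{\omega}{\omega-1}$ in $\varepsilon$. A counterexample shows that an error of order $1/\omega$ is unavoidable.
4. We establish a gap for Rényi differential privacy, all its $k$-cuts with $k\ge3$, and concentrated differential privacy. We also determine when feedback helps to discriminate two finite channels with the same supports.

## 2 Background: privacy profiles, $k$-cuts, and composition

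### 2.1 Privacy profiles

A *pair* $M=(P,Q)$ consists of two distributions on a standard Borel space. Its *profile* is the $\varepsilon$-divergence, viewed as a function of $\varepsilon$:
$$\delta_M(\varepsilon)=\sup_S\big(P(S)-e^\varepsilon Q(S)\big),\qquad \varepsilon\in\mathbb R .$$
We write $N\preceq M$ if $\delta_N\le\delta_M$. By Blackwell's theorem [3], this holds if and only if $N$ is a post-processing of $M$. We identify pairs with the same profile.

A function is a profile if and only if, in the variable $t=e^\varepsilon$, it is convex, non-increasing, and lies between $(1-t)_+$ and $1$ [20]. Profiles are therefore 1-Lipschitz in $t$. They form a compact metrizable space under pointwise convergence, which coincides with locally uniform convergence. All topological terms refer to this space.

The supremum of the profiles in a nonempty set $\mathcal B$ is again a profile. We call the corresponding pair $J$ the *envelope* of $\mathcal B$. If $J\in\mathcal B$, we say that $\mathcal B$ has a *dominating member*.

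We write $M\otimes N$ for the product pair, $M^n$ for powers, and $M^{\leftrightarrow}=(Q,P)$. Products are monotone for $\preceq$, and
$$\delta_{M^\leftrightarrow}(\varepsilon)=1-e^\varepsilon+e^\varepsilon\delta_M(-\varepsilon).\tag{1}$$
If $P$ and $Q$ are mutually absolutely continuous, the *privacy loss* $\ell_M=\log\frac{dP}{dQ}$ is finite, and
$$\delta_M(\varepsilon)=\mathbb E_Q(e^{\ell_M}-e^\varepsilon)_+,\qquad \delta_{M\otimes N}(\varepsilon)=\mathbb E_P\,\delta_N(\varepsilon-\ell_M).\tag{2}$$
In particular, $\delta_M$ is affine in $e^\varepsilon$ on any interval whose interior contains no value of $\ell_M$.

For $\alpha>1$, let $D^\alpha$ be the Rényi divergence and put $Z_M(\alpha)=e^{(\alpha-1)D^\alpha(P\|Q)}$. This quantity is multiplicative under products, and Fubini's theorem gives
$$Z_M(\alpha)=\alpha(\alpha-1)\int_{\mathbb R}\delta_M(\varepsilon)e^{(\alpha-1)\varepsilon}\,d\varepsilon .\tag{3}$$
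By uniqueness of Laplace transforms, $Z_M$ determines $M$ if it is finite on an interval.

### 2.2 Divergences and their $k$-cuts

As in [2], we consider divergences that are quasi-convex and satisfy the data-processing inequality. We also assume lower semicontinuity. The Rényi divergence has this property by (3) and Fatou's lemma, and so do its cuts (Appendix B.1).

**Definition 1** (after [2]). The *$k$-cut* $\overline\Delta^k(P\|Q)$ is the supremum of $\Delta$ over post-processings of $(P,Q)$ with $k$ outputs. The *ball* of $\Delta$ with radius $\rho$ is
$$\{(P,Q):\Delta(P\|Q)\le\rho\text{ and }\Delta(Q\|P)\le\rho\},$$
which we assume nonempty. The ball is *2-generated* if it equals the ball of $\overline\Delta^2$ with the same radius.

Since adjacency is symmetric, the ball consists of the pairs that a private mechanism can produce on adjacent inputs. The symmetrization of $\Delta$ is 2-generated in the sense of [2] exactly when all its balls are.

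A ball is closed, closed under post-processing, and *symmetric* (closed under $M\mapsto M^\leftrightarrow$). Its profiles form a convex set, because mixing two pairs on disjoint output spaces mixes their profiles.

### 2.3 Adaptive and non-adaptive composition

Most of our argument applies to classes more general than balls.

**Definition 2.** Let $\omega\in(1,\infty]$. An *$\omega$-regular class* is a nonempty closed set $\mathcal B$ of mutually absolutely continuous pairs such that $\sup_{M\in\mathcal B}Z_M(\alpha)<\infty$ for every $\alpha\in(1,\omega)$.

For example, the ball of any definition that implies concentrated differential privacy [6] is $\infty$-regular.

**Definition 3.** The optimal non-adaptive and adaptive $n$-fold profiles of $\mathcal B$ are
$$\delta^{\rm na}_n(\varepsilon)=\sup_{M_1,\dots,M_n\in\mathcal B}\delta_{M_1\otimes\dots\otimes M_n}(\varepsilon),\qquad 
\delta^{\rm ad}_n(\varepsilon)=\sup_{(P,Q)=M\in\mathcal B}\mathbb E_P\,\delta^{\rm ad}_{n-1}(\varepsilon-\ell_M),$$
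where $\delta_0^{\rm ad}(\varepsilon)=(1-e^\varepsilon)_+$. The *adaptivity gap* $\Gamma_n\in[1,\infty]$ is the infimum of the $c\ge1$ such that $\delta_n^{\rm ad}(\varepsilon)\le c\,\delta_n^{\rm na}(\varepsilon)$ for all $\varepsilon\ge0$.

The recursion is the usual Bellman equation for adaptive composition [8, 17]. After an output with loss $\ell$, the adversary faces the same problem with one round fewer and threshold $\varepsilon-\ell$.

By (2) and induction, $\delta_n^{\rm ad}$ is the profile of a pair $J_n$, namely the envelope of $\{M\otimes J_{n-1}:M\in\mathcal B\}$. In particular $J_1=J$. If $\mathcal B$ is symmetric, then (1) gives $J_n^\leftrightarrow=J_n$.

## 3 $k$-cuts and side information

The 2-cut has a hypothesis testing interpretation [2, Theorem 18]. We first extend this interpretation to every finite cut, by letting the tester also see an independent signal $R$. The proof, in Appendix B.2, is a separation argument in the style of [3].

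**Theorem 4.** *Let $\mathcal B$ be the ball of $\Delta$ with radius $\rho$, and let $2\le k<\infty$. A pair $N$ lies in the ball of $\overline\Delta^k$ with radius $\rho$ if and only if*
$$\delta_{R\otimes N}(\varepsilon)\le\sup_{M\in\mathcal B}\delta_{R\otimes M}(\varepsilon)\tag{4}$$
*for every pair $R$ on $k-1$ points and every $\varepsilon\in\mathbb R$.*

For $k=2$ the signal is trivial, so the ball of the 2-cut is $\{N:N\preceq J\}$. This recovers a familiar fact.

**Corollary 5.** *A ball is 2-generated if and only if it has a dominating member.*

An adversary who chooses $M$ after seeing $R$ attains $\delta_{R\otimes J}$. Taking $N=J$ in Theorem 4 therefore gives the following.

**Corollary 6.** *Adapting to a signal with $k-1$ values is useless, for all such signals and all $\varepsilon$, if and only if the balls of $\overline\Delta^k$ and $\overline\Delta^2$ coincide.*

Here the signal is arbitrary and fixed. In a composition, the earlier outputs must come from $\mathcal B$ itself, and the non-adaptive adversary chooses them too. We now turn to that problem.

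## 4 Adaptivity and 2-generated divergences

### 4.1 Rényi bounds of all orders

Our main result is the following.

**Theorem 7.** *For an $\infty$-regular class $\mathcal B$, the following are equivalent:*

1. *$\mathcal B$ has a dominating member;*
2. *$\delta_n^{\rm ad}=\delta_n^{\rm na}$ for every $n$;*
3. *$\liminf_n\Gamma_n=1$.*

*If $\mathcal B$ is a ball, they are also equivalent to $\mathcal B$ being 2-generated.*

So if the ball is not 2-generated, there is $c>0$ such that every large $n$ admits an $\varepsilon\ge0$ with $\delta_n^{\rm ad}(\varepsilon)>(1+c)\,\delta_n^{\rm na}(\varepsilon)$.

The proof studies the closed *contact sets*
$$C_m(M)=\{\varepsilon:\delta_{M^m}(\varepsilon)=\delta_m^{\rm ad}(\varepsilon)\},$$
on which repeating $M$ is optimal among all adaptive strategies. The next lemma adapts the observation that large-sample dominance implies Rényi dominance [16].

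**Lemma 8.** *Let $\mathcal B$ be $\omega$-regular and $M\in\mathcal B$. Suppose there is $b<\infty$ such that every $C_m(M)$ meets every closed interval of length $b$. Then*
$$\delta_m^{\rm ad}(\varepsilon+b)\le\delta_{M^m}(\varepsilon)\quad\text{for all }m,\varepsilon,$$
*and $M$ maximizes $Z_{(\cdot)}(\beta)$ over $\mathcal B$ for every $\beta\in(1,\omega)$. At most one member of $\mathcal B$ admits such a $b$.*

*Proof.* Pick a contact point in $[\varepsilon,\varepsilon+b]$ and use that profiles are non-increasing. This gives the inequality. For $N\in\mathcal B$ we have $\delta_{N^m}\le\delta_m^{\rm ad}$, so (3) yields $Z_N(\beta)^m\le e^{(\beta-1)b}Z_M(\beta)^m$. Take $m$-th roots and let $m\to\infty$. Two members admitting such a $b$ thus have the same finite $Z$ on $(1,\omega)$, and so coincide. ∎

The core of the paper is a structure theorem, proved in Appendix B.3. Put $\gamma(\alpha)=\log\frac{\alpha}{\alpha-1}$.

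**Theorem 9.** *Let $\mathcal B$ be $\omega$-regular, with $\liminf_n\Gamma_n=1$. Then there is $M_*\in\mathcal B$ for which one of the following holds.*

- *(a) $C_m(M_*)=\mathbb R$ for all $m\ge1$.*
- *(b) The loss of $M_*$ takes values in a lattice $a+h\mathbb Z$, and for each $\alpha\in(1,\omega)$ there is $y_\alpha$ with $0<y_\alpha<\min(h,\gamma(\alpha))$ such that*
$$ma-y_\alpha+h\mathbb Z\subseteq C_m(M_*)\qquad\text{for all }m\ge1 .$$

Informally, take a nearly optimal non-adaptive tuple, and let an adaptive adversary replace its last $m$ steps. If this gains nothing, those steps must be optimal at every threshold that the earlier steps typically produce. These thresholds turn out to form a periodic set. If the set is a lattice, a local limit theorem determines its position.

*Proof of Theorem 7.* If $J\in\mathcal B$, induction gives $J_n=J^n$, which is attained non-adaptively. So (1) implies (2), and clearly (2) implies (3).

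Assume (3) and apply Theorem 9. In case (a), $M_*=J$. In case (b), $y_\alpha\to0$ as $\alpha\to\infty$, so the closed set $C_1(M_*)$ contains $a+h\mathbb Z$. Between consecutive lattice points, $\delta_{M_*}$ is affine in $e^\varepsilon$ and $\delta_J$ is convex, and they agree at the endpoints. Hence $\delta_J\le\delta_{M_*}$, and again $M_*=J$. The last assertion is Corollary 5. ∎

### 4.2 Rényi bounds of finitely many orders

When $\omega$ is finite, we obtain an approximately dominating member. Its error does not accumulate under composition.

**Theorem 10.** *Let $\mathcal B$ be a symmetric $\omega$-regular class with $\omega<\infty$ and $\liminf_n\Gamma_n=1$. Then there is $M_*\in\mathcal B$ such that every $C_m(M_*)$ meets every closed interval of length $2\gamma(\omega)$. In particular,*
$$\delta_m^{\rm ad}\big(\varepsilon+2\gamma(\omega)\big)\le\delta_{M_*^m}(\varepsilon)\qquad\text{for all }m\ge1,\ \varepsilon\in\mathbb R .$$

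*Proof.* Only case (b) of Theorem 9 needs an argument. By (1) and $J_m^\leftrightarrow=J_m$, we have $C_m(M_*^\leftrightarrow)=-C_m(M_*)$. Lemma 8 then gives $M_*^\leftrightarrow=M_*$. Hence $-a\in a+h\mathbb Z$, and $C_m(M_*)$ contains $ma\pm y_\alpha+h\mathbb Z$.

Let $x\in ma+h\mathbb Z$. On $[x,x+h]$, in the variable $e^\varepsilon$, the convex function $\delta_m^{\rm ad}$ lies above the affine function $\delta_{M_*^m}$. It touches it at $x+y_\alpha$ and $x+h-y_\alpha$, hence everywhere between these points. So $C_m(M_*)$ meets every closed interval of length $2\gamma(\alpha)$. Let $\alpha\uparrow\omega$ and use that $C_m(M_*)$ is closed. The final inequality is Lemma 8. ∎

## 5 Applications

We will use one family of examples. Fix $\alpha>1$ and $\rho>0$. For $t\ge1$, consider the Bernoulli pair with parameters $p=2ct^{1-\alpha}$ and $q=ct^{-\alpha}$. Its two Rényi divergences of order $\alpha$ are at most $2^\alpha c/(\alpha-1)$ and $-\log(1-2c)$. For small $c$ both are at most $\rho$, and $p-tq=ct^{1-\alpha}$. So any class containing the ball of $D^\alpha$ with radius $\rho$ satisfies
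$$\delta_J(\varepsilon)\ge c\,e^{-(\alpha-1)\varepsilon}\qquad(\varepsilon\ge0).\tag{5}$$

### 5.1 Cuts of the Rényi divergence

The $k$-cuts interpolate between a hypothesis testing guarantee at $k=2$ and Rényi differential privacy [15] at $k=\infty$. The gap already appears at $k=3$.

**Corollary 11.** *Let $1<\alpha<\infty$ and $\rho>0$. The ball of $\overline{D^\alpha}^{\,k}$ with radius $\rho$ has $\Gamma_n=1$ for all $n$ if $k=2$, and $\liminf_n\Gamma_n>1$ if $3\le k\le\infty$.*

*Proof.* For $k=2$ the ball has a dominating member by Corollary 5, so $J_n=J^n$.

Let $k\ge3$. Pairs in the ball are mutually absolutely continuous. For $S=\{\ell>\varepsilon\}$ with $P(S)>0$, we have
$$P(S)e^{(\alpha-1)\varepsilon}\le P(S)^\alpha Q(S)^{1-\alpha}\le e^{(\alpha-1)\rho}.$$
Since $\delta_M(\varepsilon)\le P(S)$, the ball is $\alpha$-regular by (3).

Suppose $\liminf_n\Gamma_n=1$, and take $M_*=(P,Q)$ from Theorem 10. It has arbitrarily large contact points, so by (5) its loss is unbounded above. Fix $\varepsilon>0$ in $C_1(M_*)$, and put $S=\{\ell>\varepsilon\}$, $p=P(S)$ and $q=Q(S)$. Then $0<q<p<1$.

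The loss is not constant on $S$. By strict convexity, splitting $S$ at a suitable level strictly increases both Rényi divergences of the Bernoulli pair $(p,q)$. The result is a three-output post-processing of $M_*$, so both divergences of $(p,q)$ are below $\rho$. We can therefore increase $p$ slightly and stay in the ball. This gives $\delta_J(\varepsilon)>p-e^\varepsilon q=\delta_{M_*}(\varepsilon)$, a contradiction. ∎

### 5.2 Concentrated differential privacy

Recall that $\rho$-zCDP [6] requires $D^\alpha\le\alpha\rho$ for all $\alpha>1$, and $(\rho,\omega)$-tCDP [5] requires this for $1<\alpha<\omega$.

**Corollary 12.** *For $\rho>0$ and $1<\omega<\infty$, both $\rho$-zCDP and $(\rho,\omega)$-tCDP have $\liminf_n\Gamma_n>1$.*

*Proof.* The tCDP ball is $\omega$-regular and contains the ball of $D^\omega$ with radius $\rho$. If $\liminf_n\Gamma_n=1$, Theorem 10 and (5) give a member with $\delta_{M_*}(\varepsilon)\ge c'e^{-(\omega-1)\varepsilon}$ for $\varepsilon\ge0$. Then $Z_{M_*}(\omega)=\infty$ by (3). But Fatou's lemma gives $D^\omega\le\omega\rho$ on the ball, a contradiction.

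For zCDP, by Theorem 7 it suffices to rule out a dominating member. The Gaussian pair $(\mathcal N(\mu,1),\mathcal N(0,1))$ with $\mu^2=2\rho$ has $D^\alpha=\alpha\rho$ for all $\alpha$. A dominating member would have the same Rényi divergences, so it would be this pair.

Thresholding the Gaussian pair at $\mu/2$ gives a Bernoulli pair $(p,1-p)$ with the same value $\delta(0)=2p-1$. By strict convexity, this pair has $D^\alpha<\alpha\rho$ for every $\alpha\ge1$. Its divergences are continuous in $(\alpha,p)$ and bounded by $\log\frac p{1-p}$. So a slightly larger $p$ is still $\rho$-zCDP, and the Gaussian pair does not dominate. ∎

### 5.3 Bounded range and channel discrimination

Theorem 7 does not need convexity. Consider the bounded range class, whose pairs have their loss in some interval of length $\eta>0$. It is $\infty$-regular. A dominating member would have max divergence $\eta$ in both directions, and hence range $2\eta$, so none exists. Thus the gap found in [8] is, for large $n$, an instance of Theorem 7.

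Next consider two channels $x\mapsto P_x$ and $x\mapsto Q_x$ on finite alphabets, where $P_x$ and $Q_x$ have the same support for each $x$. We wish to identify the channel from $n$ uses.

**Corollary 13.** *If some $(P_x,Q_x)$ Blackwell dominates all the others, feedback never lowers the Bayes error. Otherwise, for every sufficiently large $n$, feedback strictly lowers it for some prior.*

*Proof.* The class $\{(P_x,Q_x)\}_x$ is $\infty$-regular. Under the prior $(\lambda,1-\lambda)$, the Bayes error of a pair $M$ is $\lambda\big(1-\delta_M(\log\frac{1-\lambda}\lambda)\big)$. Apply Theorem 7. ∎

## 6 A definition with no gap that is not 2-generated

We now show that Theorem 7 fails under any finite moment assumption. The same example shows that the length $2\gamma(\omega)$ in Theorem 10, which is at most $4/\omega$ for $\omega\ge2$, has the right order.

**Theorem 14.** *For every $\omega\in(1,\infty)$ there is a ball $\mathcal B$ such that:*

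1. *$\sup_{M\in\mathcal B}Z_M(\omega)<\infty$;*
2. *$\delta_n^{\rm ad}=\delta_n^{\rm na}$ for every $n$;*
3. *for every $M\in\mathcal B$, the set $C_1(M)$ misses an open interval of length $\frac{\log2}{3\omega}$.*

*In particular, $\mathcal B$ is not 2-generated.*

*Proof.* Put $h=(\log2)/\omega$ and $\eta=h/6$. On the points $x=jh\pm\eta$, $j\in\mathbb Z$, define $J=(P,Q)$ by
$$P(x)=c\,2^{-|j|}e^{x/2},\qquad Q(x)=c\,2^{-|j|}e^{-x/2}.$$
By symmetry, one constant $c$ normalizes both. The loss at $x$ is $x$, and $Z_J(\omega)<\infty$ because $e^{(\omega-1/2)h}<2$.

We define two post-processings of $J$, each equal to its own swap.

- The pair $U$ merges $jh-\eta$ with $jh+\eta$, for every $j$. The merged point has loss exactly $jh$.
- The pair $V$ merges $jh+\eta$ with $(j+1)h-\eta$, for every $j$.

Every loss of $V$ is at distance at least $2\eta$ from $h\mathbb Z$. Indeed, for $j\ge0$ the ratio of the upper mass to the lower mass in a cell is $\frac12e^{h/3}$ under $P$ and $\frac12e^{-h/3}$ under $Q$. Both ratios lie in $[\frac13,1]$. By Jensen's inequality, the merged loss lies between the $Q$-average and the $P$-average of the two losses, hence in $[jh+2\eta,\,jh+h/2]$. The case $j<0$ follows by symmetry.

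Let $I=(-\eta,\eta)+h\mathbb Z$. A merge preserves the profile at $\varepsilon$ exactly when no cell has losses strictly on both sides of $\varepsilon$. Hence
$$\delta_U(\varepsilon)=\delta_J(\varepsilon)\iff\varepsilon\notin I,\qquad \delta_V(\varepsilon)=\delta_J(\varepsilon)\iff\varepsilon\in\overline I.\tag{6}$$

Define
$$\mathcal B=\{M:\delta_M\le\lambda\delta_U+(1-\lambda)\delta_V\text{ for some }\lambda\in[0,1]\}.$$
This set is closed, symmetric, convex, and closed under post-processing. It is thus the ball of radius $0$ of the divergence equal to $0$ on $\mathcal B$ and $1$ elsewhere. Its envelope is $J$, which gives item 1. By (6), a member has no contact on $(-\eta,\eta)$ if $\lambda>0$, and none on $(\eta,h-\eta)$ if $\lambda=0$. This gives item 3.

For item 2, we first claim that $V\otimes J\preceq U\otimes J$. If $\varepsilon\in\overline I$, then $\varepsilon-\ell_V\notin I$ and $\varepsilon-\ell_U\in\overline I$. So (2) and (6) give
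$$\delta_{V\otimes J}(\varepsilon)=\delta_{V\otimes U}(\varepsilon)=\delta_{U\otimes J}(\varepsilon).$$
On each interval complementary to $\overline I$, the profile $\delta_{U\otimes J}$ is affine in $e^\varepsilon$, since the losses of $U\otimes J$ lie in $\pm\eta+h\mathbb Z$. The profile $\delta_{V\otimes J}$ is convex there and has the same endpoint values. This proves the claim.

It follows that $M\otimes J\preceq U\otimes J$ for all $M\in\mathcal B$. By induction, $J_n=U^{n-1}\otimes J$. The loss of $U^{n-1}$ lies in $h\mathbb Z$, so (2) and (6) show that $\delta_n^{\rm ad}(\varepsilon)$ is attained by $U^n$ when $\varepsilon\notin I$, and by $U^{n-1}\otimes V$ when $\varepsilon\in\overline I$. Both are non-adaptive. ∎

## 7 Conclusion

Among definitions that control all Rényi moments, having a hypothesis testing interpretation is equivalent to adaptivity being useless. With finitely many moments, the converse holds up to an error whose order we determined. Our proof uses compactness, so it gives neither the size of the gap nor the number of rounds after which it appears. We leave explicit bounds open, as well as definitions that allow an output to reveal the input with certainty.

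## Appendix A: Two classical theorems

**Choquet–Deny theorem** [7]. Let $\mu$ be a probability measure on a second countable, locally compact abelian group. If a bounded continuous function $H$ satisfies $H(x)=\int H(x+y)\,\mu(dy)$ for all $x$, then $H(x+y)=H(x)$ for all $x$ and all $y\in\operatorname{supp}\mu$.

**Gnedenko's local limit theorem** [11]. Let $S_n$ be a sum of $n$ i.i.d. variables with mean $\mu$, variance $\sigma^2\in(0,\infty)$, and values in $a+h\mathbb Z$ with $h$ maximal. Then, uniformly in $x\in na+h\mathbb Z$,
$$\sqrt n\,\Pr[S_n=x]=\frac{h}{\sigma\sqrt{2\pi}}\,e^{-(x-n\mu)^2/(2n\sigma^2)}+o(1).$$

## Appendix B: Omitted proofs

### B.1 Lower semicontinuity of the cuts of the Rényi divergence

Let $\xi=dP/d(P+Q)\in[0,1]$, and let $\nu_M$ be its law under $P+Q$. Then
$$\delta_M(\log t)=(1+t)\int\Big(\xi-\frac t{1+t}\Big)_+d\nu_M .$$
So convergence of profiles implies weak convergence of $\nu_M$.

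Since $\xi$ is sufficient, a decision rule with $k<\infty$ outputs can be taken to be a function of $\xi$. Continuous rules are dense in $L^1(\nu_M)$, and $D^\alpha$ is lower semicontinuous. Hence the $k$-cut is a supremum over continuous rules. For each such rule, the output pair depends continuously on $M$. The $k$-cut is therefore a supremum of lower semicontinuous functions. For $k=\infty$ the cut is $D^\alpha$ itself [2]. ∎

### B.2 Proof of Theorem 4

For $R=(r,s)$ on $k-1$ points and $N=(P,Q)$,
$$\delta_{R\otimes N}(\varepsilon)=\sum_{i<k}\sup_S\big(r_iP(S)-e^\varepsilon s_iQ(S)\big).$$
The optimal sets can be taken to be upper level sets of the likelihood ratio. They are nested, so they generate a partition with at most $k$ cells, and the induced post-processing of $N$ attains the same value. If $N$ is in the ball of $\overline\Delta^k$, this post-processing is in $\mathcal B$, which proves (4).

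Conversely, (4) passes to post-processings of $N$. So assume that $N$ has $k$ outputs; we show that $N\in\mathcal B$. Order the outputs by decreasing likelihood ratio, and let $p_i,q_i$ be the masses of the first $i$ of them. Then
$$\delta_N(\log t)=\max\big\{0,\ 1-t,\ \max_{i<k}(p_i-tq_i)\big\}.$$

Let $K\subseteq\mathbb R^{2k-2}$ be the set of vectors $(u_i,v_i)_{i<k}$ for which some $M\in\mathcal B$ satisfies $u_i-tv_i\le\delta_M(\log t)$ for all $i$ and all $t>0$. This set is closed and convex, because the profiles in $\mathcal B$ form a compact convex set. It is stable under decreasing $u_i$ and increasing $v_i$. It contains $(P'(S_i),Q'(S_i))_i$ for all $(P',Q')\in\mathcal B$ and all sets $S_i$.

If $(p_i,q_i)_i\in K$, then $N\preceq M$ for some $M\in\mathcal B$, and we are done. Otherwise, separation gives $r_i,s_i\ge0$ with
$$\sum_i(r_ip_i-s_iq_i)>\sup_{(P',Q')\in\mathcal B}\ \sum_i\sup_S\big(r_iP'(S)-s_iQ'(S)\big).$$
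Both sides are continuous in $(r,s)$, so we may take all coefficients positive. Normalizing $r$ and $s$, with $e^\varepsilon=\sum_i s_i/\sum_i r_i$, contradicts (4). ∎

### B.3 Proof of Theorem 9

Fix $\alpha\in(1,\omega)$. We use exponential tilting, as in [1]. For $M\in\mathcal B$, let $\pi_M$ be the $Q$-law of $\ell_M$ reweighted by $e^{\alpha x}/Z_M(\alpha)$.

**Step 0: continuity.** Suppose $M_i\to M$ in $\mathcal B$. The convex functions $t\mapsto\delta_{M_i}(\log t)$ converge, so their right derivatives $-Q_i(e^{\ell_{M_i}}>t)$ converge wherever the limit is differentiable. Thus the $Q$-laws of the losses converge weakly.

A bound of some order in $(\alpha,\omega)$ gives uniform integrability. Hence $Z_M(\alpha)$, $\pi_M$ and all moments of $\pi_M$ are continuous on the compact set $\mathcal B$. Finite products are also continuous, because their losses add and $\delta_M(\varepsilon)=1-\mathbb E_Q\min(e^{\ell_M},e^\varepsilon)$.

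Let $z=\max_{\mathcal B}Z_M(\alpha)$. If $z=1$, then $\mathcal B$ contains only the pair with $P=Q$, and (a) holds. Assume $z>1$. A constant loss must be zero, so $\pi_M$ has positive variance for every maximizer $M$.

**Step 1: nearly optimal tuples.** Let $g(y)=(e^y-1)_+e^{-\alpha y}$, so that $0\le g\le1$. For $W=M_1\otimes\dots\otimes M_n$, let $S$ be a sum of independent variables with laws $\pi_{M_j}$. By (2),
$$\delta_W(\varepsilon)=Z_W(\alpha)\,e^{-(\alpha-1)\varepsilon}\,\mathbb E\,g(S-\varepsilon).\tag{7}$$
Define
$$w_n=\sup_{\varepsilon\in\mathbb R}\ z^{-n}e^{(\alpha-1)\varepsilon}\delta_n^{\rm na}(\varepsilon)\le1 .$$

Take all $M_j$ equal to one maximizer. By Chebyshev's inequality, $S$ falls in some unit interval with probability $\Omega(1/\sqrt n)$. Choosing $\varepsilon$ to shift that interval to $[1,2]$ gives $w_n\ge c/\sqrt n$ for some $c>0$.

Choose $\varepsilon_n$ and $W_n=M_{n,1}\otimes\dots\otimes M_{n,n}$, with associated sum $S_n$, such that
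$$z^{-n}Z_{W_n}(\alpha)\,\mathbb E\,g(S_n-\varepsilon_n)\ge(1-1/n)\,w_n.\tag{8}$$
By (7), the left side is at most $z^{-n}$ if $\varepsilon_n<0$. So $\varepsilon_n\ge0$ for large $n$. Also $\delta_{W_n}(\varepsilon_n)\ge(1-1/n)\,\delta_n^{\rm na}(\varepsilon_n)$. From now on we work along a subsequence on which $\Gamma_n\to1$. On it,
$$\delta_n^{\rm ad}(\varepsilon_n)/\delta_{W_n}(\varepsilon_n)\to1.\tag{9}$$

Passing to a further subsequence, the empirical distribution of $M_{n,1},\dots,M_{n,n}$ converges weakly to a probability measure $\kappa$ on $\mathcal B$. By (8),
$$\sum_j\log\big(z/Z_{M_{n,j}}(\alpha)\big)=O(\log n).$$
So $\kappa$ is supported on maximizers, and $\sigma^2:=\int\operatorname{Var}(\pi_M)\,\kappa(dM)>0$.

**Step 2: a local limit of $S_n-\varepsilon_n$.** Third moments are uniformly bounded. Thus, for a constant $C$, the characteristic function of each $\pi_M$ satisfies
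$$|\varphi_M(t)|^2\le1-\operatorname{Var}(\pi_M)t^2+C|t|^3\le\exp\big(-\operatorname{Var}(\pi_M)t^2+C|t|^3\big).$$
Fix $T>0$ with $CT\le\sigma^2/2$. Let $f$ be the Fejér probability density, whose Fourier transform is $(1-|t|/T)_+$.

Let $S'_n$ be $S_n$ with any $m$ summands removed, where $m$ is fixed. Fourier inversion and dominated convergence give
$$\sup_x\sqrt n\,\mathbb E f(S_n'-x)\le\frac{\sqrt n}{2\pi}\int_{-T}^Te^{-n(\sigma^2+o(1))t^2/2+nC|t|^3/2}\,dt\ \longrightarrow\ \frac1{\sigma\sqrt{2\pi}}.\tag{10}$$
The density $f$ is bounded below near $0$. So there is a constant $K$, independent of $m$, such that for large $n$ the measure $\sqrt n\,\mathrm{Law}(S'_n-\varepsilon_n)$ has mass at most $K$ on every unit interval.

Passing to a subsequence, $\sqrt n\,\mathrm{Law}(S_n-\varepsilon_n)$ converges vaguely to a measure $\Lambda$. The function $g$ is continuous, vanishes on the negative axis and decays exponentially, so its integrals converge too. From (8) and (10),
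$$\int g\,d\Lambda\ge\liminf_n\sqrt n\,w_n>0,\qquad \int f(y-x)\,\Lambda(dy)\le\frac1{\sigma\sqrt{2\pi}}\quad\text{for all }x.\tag{11}$$

**Step 3: $\Lambda$ is periodic.** Fix $M\in\operatorname{supp}\kappa$, and sort each tuple by distance to $M$. Every neighbourhood of $M$ contains a positive fraction of the entries, so $M_{n,j}\to M$ for each fixed $j$.

Let $S_n^{(m)}$ omit the first $m$ summands, and put $\nu_{n,m}=\sqrt n\,\mathrm{Law}(S_n^{(m)}-\varepsilon_n)$. Along a diagonal subsequence, $\nu_{n,m}\to\Lambda_m$ vaguely for every $m\ge0$, with $\Lambda_0=\Lambda$. The masses of unit intervals under $\Lambda_m$ are bounded uniformly in $m$.

Let $F$ be continuous with compact support. For fixed $m$ and large $n$, the functions $x\mapsto\int F(x+y)\,\nu_{n,m+1}(dy)$ are uniformly bounded and equicontinuous, so they converge locally uniformly. We may therefore pass to the limit in $\nu_{n,m}=\nu_{n,m+1}*\pi_{M_{n,m+1}}$, obtaining
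$$\Lambda_m=\Lambda_{m+1}*\pi_M.$$
Use this identity to define $\Lambda_m$ for $m<0$.

The function $H(x,m)=\int F(x+y)\,\Lambda_m(dy)$ is bounded and continuous on $\mathbb R\times\mathbb Z$, and
$$H(x,m)=\int H(x+u,m+1)\,\pi_M(du).$$
By the Choquet–Deny theorem, $H(x,m)=H(x+a,m+1)$ for every $a\in\operatorname{supp}\pi_M$. Since $F$ is arbitrary, $\Lambda_m$ is the translate of $\Lambda$ by $-ma$, for every such $a$. In particular, $\Lambda$ is invariant under the closed group generated by the differences of points of $\operatorname{supp}\pi_M$. This group is nontrivial, because $\pi_M$ has positive variance.

**Step 4: contact.** Fix $m\ge1$. Write $W_n=W_n'\otimes W_n''$, where $W_n'$ consists of the first $m$ factors. Running $W_n''$ and then playing $m$ optimal adaptive rounds is an adaptive strategy, so $W_n''\otimes J_m\preceq J_n$. Put
$$d_n(u)=e^{(\alpha-1)u}\big(\delta_m^{\rm ad}(u)-\delta_{W_n'}(u)\big)\ge0 .$$
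By (2) and the definition of the tilted laws,
$$\delta_n^{\rm ad}(\varepsilon_n)-\delta_{W_n}(\varepsilon_n)\ge Z_{W_n''}(\alpha)\,e^{-(\alpha-1)\varepsilon_n}\,\mathbb E\,d_n\big(\varepsilon_n-S_n^{(m)}\big).$$
Dividing by (7) and using $Z_{W_n'}(\alpha)\le z^m$, we get
$$\frac{\delta_n^{\rm ad}(\varepsilon_n)}{\delta_{W_n}(\varepsilon_n)}-1\ \ge\ \frac{\int d_n(-y)\,\nu_{n,m}(dy)}{z^m\int g\,d\nu_{n,0}} .$$
The left side tends to $0$ by (9), and the denominator is bounded. So the numerator tends to $0$.

Now $d_n$ converges locally uniformly to the continuous function
$$d(u)=e^{(\alpha-1)u}\big(\delta_m^{\rm ad}(u)-\delta_{M^m}(u)\big)\ge0.$$
Hence $\int d(-y)\,\Lambda_m(dy)=0$, and $d(-y)$ vanishes on $\operatorname{supp}\Lambda_m$. By Step 3,
$$ma-\operatorname{supp}\Lambda\subseteq C_m(M)\qquad(m\ge1,\ a\in\operatorname{supp}\pi_M).\tag{12}$$

**Step 5: identifying $\kappa$.** The set $\operatorname{supp}\Lambda$ is nonempty by (11) and periodic by Step 3. So by (12), every $M\in\operatorname{supp}\kappa$ satisfies the hypothesis of Lemma 8. Thus $\kappa$ is a point mass at a pair $M_*$ that does not depend on $\alpha$, and $\sigma^2=\operatorname{Var}(\pi_{M_*})$.

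The support of $\pi_{M_*}$ does not depend on $\alpha$ either. If its differences generate a dense subgroup of $\mathbb R$, then $\operatorname{supp}\Lambda=\mathbb R$, and (12) gives (a). Otherwise they generate $h\mathbb Z$ for some $h>0$. Then $\operatorname{supp}\pi_{M_*}\subseteq a+h\mathbb Z$ with $h$ maximal, and $\Lambda$ is $h$-periodic.

**Step 6: locating the lattice.** Integrating the second inequality of (11) over $x\in[0,h)$ gives
$$\Lambda([0,h))\le\frac h{\sigma\sqrt{2\pi}}.$$
Let $G(y)=\sum_{j\in\mathbb Z}g(y+jh)$. By periodicity,
$$\int g\,d\Lambda=\int_{[0,h)}G\,d\Lambda\le\frac h{\sigma\sqrt{2\pi}}\max G.\tag{13}$$

For the reverse inequality, fix $y$. Apply (7) to $M_*^n$, with $\varepsilon\in na-y+h\mathbb Z$ within distance $h$ of the mean of $S$. Gnedenko's theorem and Fatou's lemma give
$$\liminf_n\sqrt n\,w_n\ge\frac h{\sigma\sqrt{2\pi}}\,G(y).$$
Together with (11), this forces equality in (13). Therefore $\Lambda$ is supported on maximizers of $G$.

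For $y\in[0,h]$, summing two geometric series gives
$$G(y)=\frac{e^{-(\alpha-1)y}}{1-e^{-(\alpha-1)h}}-\frac{e^{-\alpha y}}{1-e^{-\alpha h}}.$$
The derivative of this expression is positive before, and negative after, the point
$$y_\alpha=\log\left(\frac\alpha{\alpha-1}\cdot\frac{1-e^{-(\alpha-1)h}}{1-e^{-\alpha h}}\right)<\gamma(\alpha).$$
Since $G(0)=G(h)$, this point lies in $(0,h)$ and is the only maximizer in $[0,h]$. Hence $\operatorname{supp}\Lambda=y_\alpha+h\mathbb Z$, and (12) gives (b). ∎
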